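# Optimal Virtual Costs for Multi-Agent Contract Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal contracts with $n$ agents whose hidden actions jointly determine a random outcome. Each agent has at most $\ell$ actions, one of which is free, and the outcome distributions are arbitrary. Cacciamani, Bernasconi, Castiglioni and Gatti showed that, under limited liability, the principal earns at least as much as against a single agent who chooses the whole action profile and bears $n$ times its cost.

We find the best reduction of this kind for deterministic contracts. For every system of costs, we give an explicit nonlinear virtual cost for which the reduction holds, and we prove that it is the pointwise smallest such function. It is at most $\nu=n-(n-1)/\ell$ times the true cost. Linear contracts therefore extract a positive fraction of the virtual social welfare whenever costs are inflated by a factor $\alpha>\nu$, while for $\alpha<\nu$ deterministic contracts guarantee nothing. For fixed $\alpha/\nu$, our fraction is asymptotically optimal among deterministic contracts as $n\ell\to\infty$. At $\alpha=n\ge2$ it is $\Theta(1/\log\ell)$, improving on $\ell^{-n}$.

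We then consider Bayesian problems with possibly correlated types, dominant-strategy incentives and no limited liability. The previous guarantee required $\alpha>n$. We determine the exact worst-case fraction for every $n$ and every $\alpha>1$. For $n\ge 2$ and single-dimensional types with a non-increasing density on $[0,d]^n$, this raises the guaranteed fraction of the true social welfare from less than $n^{-n}$ to $(n-1)4^{-n}$. For uniform types the exact answer is $2^{-n}$.

## 1 Introduction

Contract design asks how a *principal* should pay *agents* whose actions are costly and hidden. Payments can depend only on an outcome that the actions influence. When several agents work on one project, each must be motivated separately out of the same reward. This is the problem of moral hazard in teams [11].

Most algorithmic work on teams assumes structure on the reward, such as submodularity [6, 7]. Cacciamani et al. [4] allow arbitrary outcome distributions and measure the difficulty of a team through *virtual costs*. Their main result is a reduction: a team of $n$ agents is at least as profitable as one agent who controls every action and whose costs are multiplied by $n$.

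Let $V^\alpha$ be the *virtual social welfare*, that is, the optimal welfare after costs are multiplied by $\alpha$. The reduction yields a linear contract with utility at least $(1-n/\alpha)V^\alpha$ for $\alpha>n$. The same paper proves this bound for Bayesian problems without limited liability. It also shows that, for fixed $\gamma>0$, inflation by $n^{1-\gamma}$ cannot give a constant fraction.

These results determine the exponent of $n$. They leave three questions open.

1. *What is the smallest virtual cost that reduces a team to a single agent?*
2. *What fraction of $V^\alpha$ can the principal guarantee, and for which $\alpha$ is it positive?*
3. *Does a positive guarantee in the Bayesian problem require inflation that grows with $n$?*

### 1.1 Our Contributions

We use the notation
$$
\nu:=n-\frac{n-1}{\ell},\qquad
\rho(\beta):=\Big(\beta\ln\frac{\beta}{\beta-1}\Big)^{-1},\qquad
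\kappa_n(\alpha):=\Big(\alpha\int_0^{1/\alpha}\frac{dt}{(1-t)^n}\Big)^{-1},
$$
where $\alpha,\beta>1$.

Our main result, Theorem 3.1, answers the first question for deterministic contracts with limited liability. We give each action a weight that depends only on its owner's costs. The virtual cost of a profile is its true cost plus the sum of the pairwise products of its weights. A single-agent contract for this cost becomes a team contract when its payment is divided in proportion to the weights. No valid virtual cost is smaller on even one profile, and this holds separately for every system of costs.

Next, we show that $\nu$ is the exact threshold for approximating $V^\alpha$ with deterministic contracts (Theorems 4.1 and 4.2). For binary actions the threshold is $(n+1)/2$. Above the threshold, a linear contract earns $\rho(\alpha/\nu)V^\alpha$. For fixed $\alpha/\nu$, this is optimal among deterministic contracts up to a factor $1+O(1/(n\ell))$.

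In the second part, we study Bayesian problems without limited liability. There the threshold is $1$, whatever the number of agents. An affine contract earns $\kappa_n(\alpha)V^\alpha$ for every $\alpha>1$. When types may be correlated, no dominant-strategy, individually rational contract has a better guarantee, even with randomization (Theorem 6.1).

The table compares the guaranteed fractions for $n\ge2$. Its Bayesian rows drop limited liability, and its last two rows assume single-dimensional types in $[0,d]^n$.

| Benchmark | Previous | This paper |
|---|---|---|
| $V^\alpha$ | $1-n/\alpha$ [4] and $\rho(\alpha/n)$ (from [14]), for $\alpha>n$ | $\rho(\alpha/\nu)$, for $\alpha>\nu$ |
| $V^n$ | $\ell^{-n}$ [4] | $\Theta(1/\log \ell)$ |
| Bayesian $V^\alpha$ | $1-n/\alpha$, for $\alpha>n$ [4] | exactly $\kappa_n(\alpha)$, for $\alpha>1$ |
| Bayesian welfare, non-increasing density | below $n^{-n}$ [4] | at least $(n-1)4^{-n}$ |
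| Bayesian welfare, uniform density | below $n^{-n}$ [4] | exactly $2^{-n}$ |

We do not determine the ratio at $\alpha=\nu$, the threshold for randomized contracts at fixed $\ell$, or the best exponential base for general non-increasing densities.

### 1.2 Related Works

**Works on Single-Agent Contracts.** Balmaceda et al. [3] and Dütting et al. [9] bound the losses caused by hidden actions and by linear contracts. Peng and Tang [14] and, independently, Kambhampati et al. [12] find the optimal randomization over linear contracts when some actions are unknown. The function $\rho$, the integration over shares that produces it, and the matching equal-revenue curve are known from this literature. Alon et al. [2] introduced the small-tail approach to Bayesian contracts, which [4] extends to teams.

**Works on Teams.** The closest work is [4]. We use its model, its idea of dividing a single-agent payment, its Groves-type [10] affine contract, and its change of variables relating virtual and true welfare.

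Dai and Toikka [5] study teams with unknown actions through a surplus in which each cost is divided by the agent's share. Optimizing the shares gives the cost $(\sum_i\sqrt{c_i})^2$. Peng and Tang [14, Theorem 5.1] combine this surplus with the function $\rho$. Our Theorem 4.1 dominates their bound when the instance is known. Their bound also withstands unknown actions, whereas ours uses the agents' cost levels.

Square roots of costs also appear in algorithms for submodular and XOS rewards [6, 8], and [8] uses a quadratic potential to prune teams. Aharoni et al. [1] compare welfare and utility for structured rewards.

**Works on Correlated Types.** Zhang [15] studies the sale of a public good when only mean values are known, for two agents and for a special $n$-agent case. His worst-case priors make Myerson's [13] virtual surplus vanish at all but one profile in the support. The hard instance in Theorem 6.1 is a discrete procurement version of that construction.

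## 2 Preliminaries

An instance has $n$ agents and a finite outcome set $\Omega$ with rewards $r_\omega\ge0$. Agent $i$ has a finite action set $A_i$ and costs $c_i:A_i\to\mathbb R_{\ge0}$. Every agent has an action of cost zero, and $\ell\ge2$ is an upper bound on every $|A_i|$.

A profile $a\in\mathcal A:=\prod_iA_i$ induces a distribution $F_a$ on $\Omega$. For $p:\Omega\to\mathbb R$, let $\mathbb E_a[p]:=\sum_\omega F_a(\omega)p(\omega)$. We write
$$
R(a):=\mathbb E_a[r],\qquad C(a):=\sum_ic_i(a_i),\qquad Q(a):=\Big(\sum_i\sqrt{c_i(a_i)}\Big)^2 .
$$
We do not normalize rewards and costs to $[0,1]$, since a common rescaling preserves all our statements.

### 2.1 Contracts

A *deterministic contract* recommends a profile $a$ and offers payments $p^i:\Omega\to\mathbb R_{\ge0}$. Nonnegativity of payments is called *limited liability* (LL). The contract is *incentive compatible* (IC) if
$$
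\mathbb E_a[p^i]-c_i(a_i)\ge \mathbb E_{a'}[p^i]-c_i(a_i')\qquad\text{for all } i \text{ and } a'=(a_i',a_{-i}).
$$
The principal's utility is $R(a)-\sum_i\mathbb E_a[p^i]$. Its maximum over IC contracts is $\mathrm{OPT}_D$. A contract is *linear* if each $p^i$ is a multiple of $r$.

A *randomized contract* draws $a$ from a distribution $\mu$, privately recommends $a_i$ to agent $i$, and pays according to $\pi_a^i:\Omega\to\mathbb R_{\ge0}$. It is IC if, for all $i$ and $b,b'\in A_i$,
$$
\sum_{a:\,a_i=b}\mu(a)\Big(\mathbb E_a[\pi^i_a]-\mathbb E_{(b',a_{-i})}[\pi^i_a]\Big)\ge\sum_{a:\,a_i=b}\mu(a)\big(c_i(b)-c_i(b')\big).\tag{1}
$$
The supremum of the principal's expected utility over these contracts is $\mathrm{OPT}_R\ge\mathrm{OPT}_D$.

### 2.2 Virtual Costs

A *virtual cost* is a function $\Psi:\mathcal A\to\mathbb R_{\ge0}$ that vanishes whenever $C$ does. It defines a single-agent problem with action set $\mathcal A$. A *best response* to a payment $p\ge0$ is a maximizer of $\mathbb E_a[p]-\Psi(a)$. We let $\mathrm{OPT}_S(\Psi)$ be the maximum of $R(a)-\mathbb E_a[p]$ over payments $p\ge0$ and best responses $a$. We also set
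$$
V(\Psi):=\max_a\{R(a)-\Psi(a)\},\qquad V^\alpha:=V(\alpha C),\qquad \mathrm{SW}:=V^1 .
$$
In this notation, the reduction of [4] states that $\mathrm{OPT}_D\ge\mathrm{OPT}_S(nC)$.

We need two standard facts. The first describes the response to linear payments.

**Lemma 2.1.** *Let $\Psi$ be a virtual cost. For $t\ge0$, let $U(t):=\max_a\{tR(a)-\Psi(a)\}$, and let $a_t$ be a maximizer. Then $U$ is nonnegative, continuous and piecewise linear, with $U(0)=0$ and $U(1/\beta)=V(\beta\Psi)/\beta$ for $\beta>0$. Moreover, $U'(t)=R(a_t)$ for all but finitely many $t$.*

*Proof.* The function $U$ is the maximum of finitely many affine functions, and the one indexed by $a_t$ supports it at $t$. The remaining claims follow from the definitions, since $\Psi\ge0$ vanishes on some profile. ∎

The second fact concerns our hard instances. Given a nonzero function $R:\mathcal A\to\mathbb R_{\ge0}$, the *two-outcome instance with reward $R$* yields reward $\bar r:=\max R$ with probability $R(a)/\bar r$, and reward zero otherwise.

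**Lemma 2.2.** *In a two-outcome instance, suppose that $R(a')=\theta R(a)$ with $\theta\in[0,1]$. Then $\mathbb E_{a'}[p]\ge\theta\,\mathbb E_a[p]$ for every $p\ge0$. Consequently, if a deterministic IC contract recommends $a$, and $a'=(a_i',a_{-i})$ has $R(a')<R(a)$, then*
$$
\mathbb E_a[p^i]\ge R(a)\,\frac{c_i(a_i)-c_i(a_i')}{R(a)-R(a')}.\tag{2}
$$

*Proof.* Both outcomes satisfy $F_{a'}(\omega)\ge\theta F_a(\omega)$, which gives the first claim. Together with IC, it gives $c_i(a_i)-c_i(a_i')\le(1-\theta)\mathbb E_a[p^i]$, which is (2). ∎

## 3 An Optimal Reduction from Multi- to Single-Agent Contracts

The reduction of [4] divides the single agent's payment equally. We let the division depend on the recommended profile.

Call a virtual cost $\Psi$ *splittable* if every profile $a$ admits shares $s_i(a)\ge0$, with $\sum_is_i(a)\le1$, such that
$$
s_i(a)\big(\Psi(a')-\Psi(a)\big)\le c_i(a_i')-c_i(a_i)\qquad\text{for all } i\text{ and }a'=(a_i',a_{-i}).\tag{3}
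$$

**Lemma 3.1.** *Let $\Psi$ be splittable, and let $a$ be a best response to $p\ge0$ under $\Psi$. The contract that recommends $a$ and pays $p^i=s_i(a)p$ is IC and has utility at least $R(a)-\mathbb E_a[p]$. In particular, $\mathrm{OPT}_D\ge\mathrm{OPT}_S(\Psi)$.*

*Proof.* Since $a$ is a best response, $\mathbb E_{a'}[p]-\mathbb E_a[p]\le\Psi(a')-\Psi(a)$. Multiplying by $s_i(a)$ and applying (3) gives IC. The total payment is at most $p$. ∎

The cost $nC$ is splittable with shares $1/n$, so Lemma 3.1 contains the reduction of [4]. We now construct the smallest splittable cost.

Let $0=\gamma_{i,0}<\gamma_{i,1}<\cdots$ be the distinct costs of agent $i$. An action of cost $\gamma_{i,j}$ has *level* $j$. Set $w_{i,0}:=0$, and let $w_{i,j}$ be the unique number larger than $w_{i,j-1}$ with
$$
w_{i,j}\,(w_{i,j}-w_{i,j-1})=\gamma_{i,j}-\gamma_{i,j-1}.\tag{4}
$$
An action $a_i$ of level $j$ has *weight* $w_i(a_i):=w_{i,j}$. Define
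$$
\Phi(a):=C(a)+\sum_{i<i'}w_i(a_i)\,w_{i'}(a_{i'}),\qquad W(a):=\sum_iw_i(a_i).
$$
With binary actions, the weights are the square roots of the costs, and $\Phi=(C+Q)/2$.

To see the purpose of (4), suppose that an agent of weight $w$ drops one level and loses weight $\Delta$. The agent saves $w\Delta$, while $\Phi$ falls by $W\Delta$. The share needed to deter this deviation is therefore $w/W$, and these shares sum to exactly one.

**Theorem 3.1.** *Fix the action sets and the costs.*

1. *The cost $\Phi$ is splittable. Hence $\mathrm{OPT}_D\ge\mathrm{OPT}_S(\Phi)$ for every choice of $\Omega$, $F$ and $r$.*
2. *On every profile,*
$$\Phi\le\tfrac1\ell\,C+\big(1-\tfrac1\ell\big)Q\le\nu\, C .$$
3. *The cost $\Phi$ is optimal. If a virtual cost $\Psi$ satisfies $\mathrm{OPT}_D\ge\mathrm{OPT}_S(\Psi)$ for every choice of $\Omega$, $F$ and $r$, then $\Psi\ge\Phi$ on every profile.*

Part 3 applies to all virtual costs, whether or not they are splittable.

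The improvement over $nC$ can be unbounded. Suppose that $n\ge2$ and some cost is positive, and take the two-outcome instance with reward $R=(n/\nu)\Phi$. Then $R\le nC$, so $\mathrm{OPT}_S(nC)=0$. In contrast, the payment $(\nu/n)r$ makes every profile a best response under $\Phi$, so $\mathrm{OPT}_S(\Phi)>0$.

**Remark 3.1.** Nonlinearity is essential: the inequality $\mathrm{OPT}_D\ge\mathrm{OPT}_S(\alpha C)$ fails for every $\alpha<n$. Take actions $\{0,1\}$, costs $c_i(a_i)=a_i$, and the two-outcome instance with reward $R(a)=2n\sum_ia_i$. By (2), a team with $K$ working agents yields at most $2nK-K^2\le n^2$. A single agent with cost $\alpha C$ yields $2n^2-\alpha n>n^2$ under the payment $\alpha r/(2n)$. Thus $\mathrm{OPT}_S$ is not monotone in the virtual cost. The virtual welfare is monotone, which lets us use part 2 in the next section.

## 4 Tight Approximation of the Virtual Social Welfare

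We first combine the new reduction with the single-agent integration argument of [14].

**Theorem 4.1.** *For every instance and every $\beta>1$, some linear IC contract has utility at least $\rho(\beta)V(\beta\Phi)$. In particular, for every $\alpha>\nu$, some linear IC contract has utility at least $\rho(\alpha/\nu)V^\alpha$.*

*Proof.* Apply Lemma 2.1 to $\Phi$. By Lemma 3.1 and Theorem 3.1, each $t\in[0,1/\beta]$ gives a linear IC contract with utility at least $(1-t)R(a_t)$. If all these values were below $P:=\rho(\beta)V(\beta\Phi)$, we would have
$$
\frac{V(\beta\Phi)}{\beta}=\int_0^{1/\beta}R(a_t)\,dt<\int_0^{1/\beta}\frac{P}{1-t}\,dt=\frac{V(\beta\Phi)}{\beta},
$$
a contradiction. For the second claim, take $\beta=\alpha/\nu$ and use $\beta\Phi\le\alpha C$. ∎

For comparison, consider shares $t_i>0$ with sum $1/\beta$. The bound of [14, Theorem 5.1] is the best value, over such shares, of
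$$\rho(\beta)\max_a\Big\{R(a)-\sum_ic_i(a_i)/t_i\Big\}.$$
By Cauchy–Schwarz and Theorem 3.1, $\sum_ic_i(a_i)/t_i\ge\beta Q(a)\ge\beta\Phi(a)$. The last inequality is strict whenever two agents incur positive costs.

Both $1-n/\alpha$ and $\rho(\alpha/n)$ vanish as $\alpha\downarrow n$. Substituting $\alpha=n$ in Theorem 4.1 gives instead a bound that does not deteriorate with the size of the team.

**Corollary 4.1.** *If $n\ge2$, some linear IC contract has utility at least*
$$
\frac{\nu/n}{\ln\frac{n\ell}{n-1}}\,V^n\ \ge\ \frac{1-1/\ell}{\ln(2\ell)}\,V^n .
$$

For binary actions, the first fraction tends to $1/(2\ln2)\approx0.72$ as $n\to\infty$.

We next show that the threshold is exact and that the fraction is asymptotically exact.

**Theorem 4.2.** *Fix $n\ge1$ and $\ell\ge2$.*

1. *For $0\le\alpha<\nu$, some instance with $n$ agents and $\ell$ actions each has $\mathrm{OPT}_D=0<V^\alpha$.*
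2. *For $\alpha>\nu$, some such instance has $V^\alpha>0$ and*
$$
\frac{\mathrm{OPT}_D}{V^\alpha}\le\Big(1+\frac{2}{n(\ell-1)}\sqrt{\frac{\alpha}{\alpha-\nu}}\Big)\,\rho(\alpha/\nu).
$$

At $\alpha=n\ge2$, the factor in parentheses is at most $1+4\sqrt2/(n\sqrt\ell)$. Hence the worst-case value of $\mathrm{OPT}_D/V^n$ is $\Theta(1/\log\ell)$, uniformly in $n\ge2$.

Randomized contracts can be arbitrarily better than deterministic ones on particular instances [4]. When the number of actions is unrestricted, they have the same worst-case guarantee as linear contracts.

**Proposition 4.1.** *Fix $n$ and $\alpha>0$. Over all $n$-agent instances with $V^\alpha>0$ and any number of actions, the infimum of $\mathrm{OPT}_R/V^\alpha$ is $\rho(\alpha/n)$ if $\alpha>n$, and zero otherwise.*

## 5 The Bayesian Problem

Each agent now has a private type $\lambda_i\in\Lambda_i$. The profile $\lambda\in\Lambda:=\prod_i\Lambda_i$ is drawn from a known, possibly correlated, prior. Costs $c_i^{\lambda_i}$ depend on the agent's own type, and every type has a free action. The distributions $F_a^\lambda$ may depend on all types. All primitives and contracts are measurable in $\lambda$, and ties are broken in a fixed order.

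We write $R^\lambda$, $C^\lambda$, $V^\alpha(\lambda)$ and $\mathrm{SW}(\lambda)$ for the quantities at $\lambda$. In Bayesian statements, $V^\alpha$ and $\mathrm{SW}$ denote expectations over the prior. Types are *single-dimensional* if $\lambda_i\ge0$, $c_i^{\lambda_i}=\lambda_ic_i$, and $F$ does not depend on $\lambda$.

A contract maps reported types to recommendations and payments, deterministically or at random. Let $u_i(\lambda)$ be agent $i$'s expected utility at $\lambda$ when everyone is truthful and obedient.

Following [4], the contract is *dominant-strategy incentive compatible* (DSIC) if, at every $\lambda$, no agent $i$ can obtain more than $u_i(\lambda)$ while the others remain truthful and obedient. A deviating agent may misreport and then choose any action as a function of its recommendation. The contract is *individually rational* (IR) if $u_i(\lambda)\ge0$ for all $i$ and $\lambda$. Payments may be negative unless we explicitly require LL.

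## 6 Approximation Results in the Bayesian Setting

Deterministic contracts with LL cannot guarantee any fraction of the Bayesian virtual welfare [4]. Our first observation is that randomization does not repair this.

**Proposition 6.1.** *For every $\alpha\ge1$, there is a two-agent instance with independent types and $V^\alpha>0$ in which every randomized DSIC contract with LL has expected utility at most zero.*

We therefore drop LL, as [4] does. For $t\ge0$, the contract $\mathrm{Affine}_t$ responds to a report $\lambda$ with
$$
a^\lambda\in\arg\max_a\{tR^\lambda(a)-C^\lambda(a)\},\qquad
p^{\lambda,i}(\omega)=t\,r_\omega-\sum_{j\ne i}c_j^{\lambda_j}(a_j^\lambda).
$$
Let $U_\lambda(t)$ be the value of this maximum.

For $t<1/n$, this is the contract of [4]. Its analysis there discards the revenue from the fixed charges. We keep this revenue, which allows the shares to total more than the entire reward.

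**Lemma 6.1.** *For every $t\ge0$, $\mathrm{Affine}_t$ is DSIC and IR, and $u_i(\lambda)=U_\lambda(t)$. For each $\lambda$ and all but finitely many $t$, the principal's utility at $\lambda$ is*
$$
\Pi_\lambda(t)=(1-t)U_\lambda'(t)-(n-1)U_\lambda(t).
$$

For a fixed $t$, this utility may be negative at some type profiles. However, it becomes a derivative when multiplied by $(1-t)^{n-2}$. This identifies a distribution over $t$ that works at every profile.

**Theorem 6.1.** *Fix $n\ge1$ and $\alpha>1$, and do not require LL.*

1. *Draw $t\in[0,1/\alpha]$ with density proportional to $(1-t)^{n-2}$. In every instance, $\mathrm{Affine}_t$ gives the principal expected utility $\kappa_n(\alpha)V^\alpha(\lambda)$ at every $\lambda$. Hence, for every prior, some fixed $t$ gives expected utility at least $\kappa_n(\alpha)V^\alpha$.*
2. *For every $\varepsilon>0$, there is an instance with $V^\alpha>0$ in which every randomized DSIC and IR contract earns at most $(\kappa_n(\alpha)+\varepsilon)V^\alpha$. It has two actions per agent, two outcomes, and finitely many correlated single-dimensional types.*

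For $n\ge2$, the fraction is
$$
\kappa_n(\alpha)=\frac{n-1}{\alpha\left[\big(\frac{\alpha}{\alpha-1}\big)^{n-1}-1\right]}.
$$
Its integral form shows that $\kappa_n(\alpha)>(1-1/\alpha)^n\ge1-n/\alpha$, so it strictly improves the bound of [4] throughout that bound's range. It also satisfies $\kappa_n(n/x)\to x/(e^x-1)$ as $n\to\infty$, for each fixed $x>0$. In particular, the fraction at $\alpha=n$ tends to $1/(e-1)$.

### 6.1 Guarantees for the Social Welfare

For single-dimensional types, the passage from $V^\alpha$ to $\mathrm{SW}$ in [4] loses a factor $\alpha^n$. Since $\alpha=n(1+\delta)$ there, the resulting fraction is $\eta\delta/(n^n(1+\delta)^{n+1})$, where $\eta$ is a small-tail parameter. Theorem 6.1 lets us take $\alpha=2$.

**Theorem 6.2.** *Let $n\ge2$, and suppose that types are single-dimensional with a coordinatewise non-increasing density $g$ on $\Lambda$. Suppose also that*
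$$
\int_{2\Lambda\cap\Lambda}\mathrm{SW}(\lambda)g(\lambda)\,d\lambda\ge\eta\,\mathrm{SW}
$$
*for some $\eta\in[0,1]$. Then, without LL, some $\mathrm{Affine}_t$ earns at least*
$$
\eta\,\frac{n-1}{2^n(2^n-2)}\,\mathrm{SW}\ \ge\ \eta\,(n-1)\,4^{-n}\,\mathrm{SW}.
$$

The tail condition holds with $\eta=1$ when $\Lambda=[0,d]^n$. When $\Lambda$ is convex, it follows from the condition of [4], which has $n(1+\delta)$ in place of $2$.

An exponential loss is unavoidable, and for uniform types we can identify it exactly.

**Proposition 6.2.** *Suppose that types are single-dimensional and uniform on $[0,d]^n$, and do not require LL. Some deterministic DSIC and IR contract with affine payments earns at least $2^{-n}\mathrm{SW}$. There is such an instance, with $\mathrm{SW}>0$, in which no randomized DSIC and IR contract earns more.*

## Appendix A. Proofs Omitted from Section 3

### Proof of Theorem 3.1

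**Properties of the weights.** Fix an agent and omit its index. Put $\Delta_j:=w_j-w_{j-1}>0$, so that $\gamma_j-\gamma_{j-1}=w_j\Delta_j$. For any two levels $j$ and $k$,
$$
w_j(w_k-w_j)\le\gamma_k-\gamma_j.\tag{5}
$$
Indeed, if $k>j$, then $\gamma_k-\gamma_j=\sum_{l=j+1}^kw_l\Delta_l\ge w_j(w_k-w_j)$. If $k<j$, then $\gamma_j-\gamma_k=\sum_{l=k+1}^jw_l\Delta_l\le w_j(w_j-w_k)$.

Next, $2w_l\Delta_l=w_l^2-w_{l-1}^2+\Delta_l^2$. For $j\ge1$, summing this identity and applying Cauchy–Schwarz gives
$$
2\gamma_j=w_j^2+\sum_{l=1}^j\Delta_l^2\ge\Big(1+\frac1j\Big)w_j^2 .
$$
Since $j\le\ell-1$, we obtain
$$
w_j^2\le2\,(1-1/\ell)\,\gamma_j,\tag{6}
$$
which also holds for $j=0$.

Finally, consider a deviation $a'=(a_i',a_{-i})$. Write $w=w_i(a_i)$, $w'=w_i(a_i')$, $W=W(a)$ and $D=c_i(a_i')-c_i(a_i)$. The definition of $\Phi$ gives
$$
\Phi(a')-\Phi(a)=D+(w'-w)(W-w).\tag{7}
$$

**Part 1.** If $W(a)=0$, every action in $a$ is free, and zero shares satisfy (3). Otherwise, set $s_i(a):=w_i(a_i)/W(a)$. These shares sum to one. By (7) and (5),
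$$
s_i(a)\big(\Phi(a')-\Phi(a)\big)=\frac{wD+w(w'-w)(W-w)}{W}\le\frac{wD+D(W-w)}{W}=D .
$$
Thus $\Phi$ is splittable, and Lemma 3.1 applies.

**Part 2.** By (6),
$$
\Phi(a)-C(a)\le\Big(1-\frac1\ell\Big)\sum_{i<i'}2\sqrt{c_i(a_i)c_{i'}(a_{i'})}=\Big(1-\frac1\ell\Big)\big(Q(a)-C(a)\big).
$$
This is the first inequality. The second follows from $Q\le nC$.

**Part 3.** There is nothing to prove if $\Phi\equiv0$. Otherwise, consider the two-outcome instance with reward $R=\Phi$. We claim that $\mathrm{OPT}_D=0$.

Take an IC contract recommending $a$. If $W(a)=0$, then $R(a)=0$ and its utility is at most zero. Otherwise, let $i$ be an agent of weight $w>0$. Let $a'$ move this agent down one level, reducing its weight by $\Delta$. By (4) its cost falls by $w\Delta$, and by (7) the reward falls by $W(a)\Delta$. Inequality (2) gives
$$\mathbb E_a[p^i]\ge R(a)\,\frac{w}{W(a)}.$$
Summing over these agents shows that the total payment is at least $R(a)$. This proves the claim.

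Now suppose that $\Psi(b)<\Phi(b)$ for some profile $b$. Choose $t<1$ with $tR(b)>\Psi(b)$. Any best response $a$ to the payment $tr$ under $\Psi$ has $tR(a)-\Psi(a)>0$, and hence $R(a)>0$. Therefore
$$\mathrm{OPT}_S(\Psi)\ge(1-t)R(a)>0=\mathrm{OPT}_D,$$
so the reduction fails for $\Psi$. ∎

## Appendix B. Proofs Omitted from Section 4

Let $h(x):=e^x-1-x$, an increasing bijection of $[0,\infty)$. For $\beta>1$ and $B=\beta/(\beta-1)$, the identity $\beta(B-1)=B$ gives
$$
B-\beta h(\ln B)=\beta\ln B=1/\rho(\beta).\tag{8}
$$
Actions in this appendix are integers, and $|a|:=\sum_ia_i$.

### Proof of Theorem 4.2

Give every agent the actions $0,\dots,\ell-1$, where action $j$ costs $\sigma^2j(j+1)/2$ for a parameter $\sigma>0$. By (4), action $j$ has weight $\sigma j$. Therefore
$$
\Phi(a)=\Phi_{|a|},\qquad\text{where }\ \Phi_K:=\sigma^2K(K+1)/2 .
$$
Let $L:=n(\ell-1)$, and let $\bar a$ be the profile in which everyone plays $\ell-1$. Then $C(\bar a)=\sigma^2L\ell/2$. Since $(L+1)/\ell=\nu$, we have $\Phi(\bar a)=\nu C(\bar a)$.

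**Part 1.** Take the two-outcome instance with reward $\Phi$. Appendix A shows that $\mathrm{OPT}_D=0$, whereas $V^\alpha\ge(\nu-\alpha)C(\bar a)>0$.

**Part 2: lower bound on $V^\alpha$.** Put $\beta=\alpha/\nu$ and $B=\beta/(\beta-1)=\alpha/(\alpha-\nu)$. Choose $\sigma$ so that $\Phi_L=h(\ln B)$. Define $x_K:=h^{-1}(\Phi_K)$ and $R_K:=e^{x_K}$, and take the two-outcome instance with reward $R(a)=R_{|a|}$. By (8),
$$
V^\alpha\ge R_L-\alpha C(\bar a)=B-\beta\Phi_L=1/\rho(\beta).
$$

**Part 2: upper bound on $\mathrm{OPT}_D$.** Consider an IC contract recommending a profile with $|a|=K$. If $K=0$, its utility is at most $R_0=1$.

Suppose that $K\ge1$, and put $y:=x_K-x_{K-1}>0$. An agent with $a_i\ge1$ saves $\sigma^2a_i$ by dropping one level. By (2), the total expected payment is at least $R_K\sigma^2K/(R_K-R_{K-1})$. Moreover,
$$
\sigma^2K=\Phi_K-\Phi_{K-1}=R_K-R_{K-1}-y .
$$
The utility is therefore at most
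$$
\frac{R_K\,y}{R_K-R_{K-1}}=\frac{y}{1-e^{-y}}\le1+y,
$$
where the last step is equivalent to $1+y\le e^y$.

It remains to bound $y$. We have $(e^x-1)^2\ge2h(x)$ for $x\ge0$, because both sides vanish at zero and the left side has the larger derivative. Hence $\sqrt{2h(x)}$ has derivative at least one for $x>0$. It follows that
$$
y\le\sqrt{2\Phi_K}-\sqrt{2\Phi_{K-1}}
=\frac{2\sigma^2K}{\sqrt{2\Phi_K}+\sqrt{2\Phi_{K-1}}}
\le\frac{2\sigma^2K}{\sqrt{2\Phi_K+2\Phi_{K-1}}}=\sqrt2\,\sigma .
$$
Finally, $\sigma^2L^2/2\le\Phi_L\le B$, so $\sqrt2\,\sigma\le2\sqrt B/L$. Thus $\mathrm{OPT}_D\le1+2\sqrt B/L$, which proves the stated ratio. ∎

### Proof of Proposition 4.1

First let $\alpha>n$, and put $\beta=\alpha/n$. Theorem 4.1 and $\Phi\le nC$ give $\mathrm{OPT}_R\ge\rho(\beta)V^\alpha$ in every instance.

For the converse, let $B=\beta/(\beta-1)$, fix an integer $k\ge1$, and put $\tau=\ln B/(nk)$. Give each agent the actions $0,\dots,k$, with costs determined by
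$$
c(0)=0,\qquad c(j)-c(j-1)=(1-e^{-\tau})\,z_j,\qquad z_j:=\frac{e^{n\tau j}-1}{n}.
$$
Take the two-outcome instance with reward $R(a)=e^{\tau|a|}$.

**Upper bound on $\mathrm{OPT}_R$.** Dropping one level multiplies the reward by $e^{-\tau}$, whatever the others do. Apply (1) to the deviation from $j\ge1$ to $j-1$, use Lemma 2.2, and divide by $1-e^{-\tau}$. This gives
$$
\sum_{a:\,a_i=j}\mu(a)\,\mathbb E_a[\pi_a^i]\ge\sum_{a:\,a_i=j}\mu(a)\,z_j .
$$
The same inequality holds for $j=0$ by LL, since $z_0=0$. Summing over $i$ and $j$, the principal's utility is at most
$$
\sum_a\mu(a)\Big(e^{\tau|a|}-\frac1n\sum_ie^{n\tau a_i}+1\Big)\le1,
$$
by convexity of the exponential.

**Lower bound on $V^\alpha$.** The profile $(k,\dots,k)$ has reward $B$. Since $1-e^{-\tau}\le\tau$, its cost is at most
$$
\frac1n\cdot\frac{\ln B}{k}\sum_{j=1}^k\big(e^{j\ln B/k}-1\big).
$$
This Riemann sum tends to $h(\ln B)/n$ as $k\to\infty$. By (8), $\liminf_kV^\alpha\ge1/\rho(\beta)$, which settles the case $\alpha>n$.

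If $\alpha\le n$, then $V^\alpha\ge V^{\alpha'}$ for every $\alpha'>n$. The claim follows because $\rho(\alpha'/n)\to0$ as $\alpha'\downarrow n$. ∎

## Appendix C. Proofs Omitted from Section 6

### Proof of Proposition 6.1

Let $q=1/(8\alpha)$. Both agents have the actions $\{0,q,1\}$, and we take the two-outcome instance with reward $R(a)=a_1a_2$. Each agent independently has type $\mathsf L$ with probability $\theta=q^2/2$, and type $\mathsf H$ otherwise. Actions $0$ and $q$ cost $0$ and $q^2$ for both types. Action $1$ costs $2q$ for type $\mathsf L$ and $1$ for type $\mathsf H$.

**Welfare.** We have $V^\alpha(\mathsf L,\mathsf L)\ge1-4q\alpha=1/2$, so $V^\alpha>0$.

Profiles containing action $0$ have no reward. Profile $(q,q)$ has welfare $-q^2$, and profiles $(1,q)$ and $(q,1)$ have welfare at most $-q-q^2$. Profile $(1,1)$ has negative welfare if either type is $\mathsf H$. Thus only profile $(1,1)$ at types $(\mathsf L,\mathsf L)$ has positive welfare, and that welfare is at most one.

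**The principal's utility.** Fix a DSIC contract with LL. At the report $(\mathsf L,\mathsf L)$, let $z$ be the probability that agent 1 is told to play $1$. Let $X$ be the contribution of this event to the agent's expected payment. The agent could play $0$ on this event, so DSIC and LL give $X\ge2qz$.

At types $(\mathsf H,\mathsf L)$, agent 1 can report $\mathsf L$, play $q$ when told to play $1$, and play $0$ otherwise. By Lemma 2.2,
$$u_1(\mathsf H,\mathsf L)\ge qX-q^2z\ge q^2z.$$
All agent utilities are nonnegative, by LL and the free action. The principal's utility is the welfare minus the agents' utilities. It is therefore at most $\theta^2z-\theta(1-\theta)q^2z\le0$. ∎

### Proof of Lemma 6.1

Fix the true profile $\lambda$. Suppose that agent $i$ makes any report and takes any action while the others are truthful and obedient. Let $b$ be the resulting action profile. The fixed charge to agent $i$ equals the others' true costs at $b$. Its utility is therefore
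$$tR^\lambda(b)-C^\lambda(b)\le U_\lambda(t),$$
with equality when it is truthful and obedient. This proves DSIC and $u_i(\lambda)=U_\lambda(t)$. IR follows from $U_\lambda(t)\ge0$.

Using $C^\lambda(a^\lambda)=tR^\lambda(a^\lambda)-U_\lambda(t)$, the principal obtains
$$
R^\lambda(a^\lambda)-C^\lambda(a^\lambda)-nU_\lambda(t)=(1-t)R^\lambda(a^\lambda)-(n-1)U_\lambda(t).
$$
Lemma 2.1 completes the proof. ∎

### Proof of Theorem 6.1

**Part 1.** Put $T=1/\alpha$ and $Z=\int_0^T(1-t)^{n-2}\,dt$. Evaluating both sides shows that
$$Z=(1-T)^{n-1}\int_0^T(1-t)^{-n}\,dt.$$
By Lemma 6.1, for all but finitely many $t$,
$$
(1-t)^{n-2}\,\Pi_\lambda(t)=\frac{d}{dt}\Big[(1-t)^{n-1}U_\lambda(t)\Big].
$$
We have $U_\lambda(0)=0$ and $U_\lambda(T)=TV^\alpha(\lambda)$. Hence
$$
\mathbb E_t[\Pi_\lambda(t)]=\frac{(1-T)^{n-1}\,T\,V^\alpha(\lambda)}{Z}=\kappa_n(\alpha)V^\alpha(\lambda).
$$
Since $|\Pi_\lambda(t)|\le n\max_\omega r_\omega$ on $[0,T]$, we may average over $\lambda$ and exchange the two expectations. Some fixed $t$ does at least as well as the average.

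**Part 2: the instance.** Fix an integer $m\ge1$, and put $\tau=1/(\alpha m)$. Each agent either works or shirks. The reward is one if everyone works, and zero otherwise. Agent $i$ has a type $k_i\in\{0,\dots,m\}$. Working costs $\tau k_i$, and shirking is free.

Write $|k|=\sum_ik_i$, and let $e_i$ be the $i$th unit vector. On the set $\{k:|k|\le m\}$, define positive numbers by $G(0)=1$ and
$$
(1-\tau|k|)\,G(k)=\tau\sum_i\sum_{j=1}^{k_i}G(k-je_i)\qquad(k\ne0).\tag{9}
$$
This recursion is well defined because $\tau m<1$. The prior is $G/\Gamma$, where $\Gamma:=\sum_kG(k)$.

**Part 2: upper bound on the utility.** Fix a randomized DSIC and IR contract. At the report $k$, let $x(k)$ be the probability that everyone is told to work. Let $y_i(k)\ge x(k)$ be the probability that agent $i$ is told to work.

If $|k|<m$, agent $i$ can report $k_i+1$ and obey. Thus $u_i(k)\ge u_i(k+e_i)+\tau y_i(k+e_i)$. Iterating and applying IR gives
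$$
u_i(k)\ge\tau\sum_{j=1}^{m-|k|}x(k+je_i).
$$
The principal's utility at $k$ equals $x(k)-\sum_i\big(\tau k_iy_i(k)+u_i(k)\big)$. We substitute both lower bounds, average over the prior, and collect the coefficient of each $x(k)$. The expected utility is at most
$$
\frac1\Gamma\sum_{|k|\le m}x(k)\Big[(1-\tau|k|)G(k)-\tau\sum_i\sum_{j=1}^{k_i}G(k-je_i)\Big]=\frac{x(0)}\Gamma\le\frac1\Gamma,
$$
where the equality uses (9).

**Part 2: the virtual welfare.** Let $H_s:=\sum_{|k|\le s}G(k)$. Sum (9) over $|k|=s\ge1$. For each $i$, every $k'$ with $|k'|<s$ occurs exactly once on the right, so
$$(1-\tau s)(H_s-H_{s-1})=n\tau H_{s-1}.$$
Since $H_0=1$,
$$
\ln H_s=\sum_{j=1}^s\ln\Big(1+\frac{n\tau}{1-\tau j}\Big)=-n\ln(1-\tau s)+O(1/m).
$$
For fixed $n$ and $\alpha$, the error is uniform in $s\le m$, because $1-\tau j\ge1-1/\alpha$.

On the support, $V^\alpha(k)=1-|k|/m$. Therefore, as $m\to\infty$,
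$$
\Gamma\,V^\alpha=\frac1m\sum_{s=0}^{m-1}H_s\ \longrightarrow\ \alpha\int_0^{1/\alpha}(1-t)^{-n}\,dt=\frac1{\kappa_n(\alpha)}.
$$
The ratio of utility to $V^\alpha$ is at most $1/(\Gamma V^\alpha)$. It is thus at most $\kappa_n(\alpha)+\varepsilon$ for large $m$. ∎

### Proof of Theorem 6.2

For single-dimensional types, $\mathrm{SW}(\cdot)$ extends to all of $\mathbb R^n_{\ge0}$, is nonnegative, and satisfies $V^2(\lambda)=\mathrm{SW}(2\lambda)$. Changing variables as in [4],
$$
V^2=2^{-n}\int_{2\Lambda}\mathrm{SW}(y)\,g(y/2)\,dy
\ge2^{-n}\int_{2\Lambda\cap\Lambda}\mathrm{SW}(y)\,g(y)\,dy
\ge\eta\,2^{-n}\,\mathrm{SW}.\tag{10}
$$
The first inequality uses that $g$ is non-increasing. Now apply Theorem 6.1 with $\kappa_n(2)=(n-1)/(2^n-2)$. ∎

### Proof of Proposition 6.2

Both directions use Myerson's payment identity [13]. For $\lambda_i$ uniform on $[0,d]$ and any bounded measurable $f$, exchanging the order of integration gives
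$$
\mathbb E\Big[\int_{\lambda_i}^df(z)\,dz\Big]=\mathbb E[\lambda_if(\lambda_i)].\tag{11}
$$

**Lower bound.** Run $\mathrm{Affine}_{1/2}$, and charge agent $i$ the additional fee $U_{(d,\lambda_{-i})}(1/2)$. The fee does not depend on that agent's report or action, so DSIC is preserved.

As a function of $\lambda_i$, the value $U_\lambda(1/2)$ is a maximum of finitely many affine functions. Its derivative is $-c_i(a_i^\lambda)$ at all but finitely many points. Thus the agent's utility is
$$
U_\lambda(1/2)-U_{(d,\lambda_{-i})}(1/2)=\int_{\lambda_i}^dc_i\big(a_i^{(z,\lambda_{-i})}\big)\,dz\ge0,
$$
which proves IR. By (11), each agent's expected utility equals its expected cost. The principal therefore earns
$$\mathbb E\big[R(a^\lambda)-2C^\lambda(a^\lambda)\big]=V^2.$$
By (10) with $\eta=1$, this is at least $2^{-n}\mathrm{SW}$.

**Upper bound.** After rescaling types and costs, assume that $d=1$. Working costs $\lambda_i$, and shirking is free. The reward is one if everyone works, and zero otherwise. Define $x$ and $y_i$ as in the proof of Theorem 6.1.

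For fixed $\lambda_{-i}$, DSIC gives $u_i(z)\ge u_i(z')+(z'-z)y_i(z')$ for all own types $z,z'$. Hence $u_i$ is convex and Lipschitz, with subgradient $-y_i$. Together with IR, this yields
$$u_i(\lambda)\ge\int_{\lambda_i}^1y_i(z,\lambda_{-i})\,dz.$$
By (11) and $y_i\ge x$, the principal earns at most
$$
\mathbb E\Big[x(\lambda)\Big(1-2\sum_i\lambda_i\Big)\Big]
\le\mathbb E\Big[\Big(1-2\sum_i\lambda_i\Big)^+\Big]
=2^{-n}\,\mathbb E\Big[\Big(1-\sum_i\lambda_i\Big)^+\Big]
=2^{-n}\,\mathrm{SW}.
$$
The first equality follows by substituting $2\lambda$ for $\lambda$, since the unit simplex lies in $[0,1]^n$. ∎
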